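\documentclass{article}
\usepackage[margin=1.03in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ene}{\mathcal{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Fourth-Root Logarithmic Barrier in the \emph{Stopping Time} Convergence Rate
of Momentum SGD\\ with Predictable Nonincreasing Step Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For unconstrained smooth convex problems with sub-Gaussian noise, Feng, Jiang, Wang and Ying
showed that SGD with momentum has error $O(\log^{1/2+\varepsilon}\tau/\sqrt\tau)$ with high
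probability at every stopping time $\tau$. We determine how far the exponent can be lowered by
monotone step sizes chosen from past gradients: 1.~If their learning rate $\eta_k$ is
nonincreasing, as their analysis requires, then $\varepsilon=0$ is impossible. 2.~If only the
effective step size $2\sqrt{\eta_k/k}$ must be nonincreasing, then the same recursion attains
$\log^a\tau/\sqrt\tau$ at a prescribed confidence level if and only if $a>1/4$. This breaks the
barrier $a=1/2$, which is known to be exact for SGD with deterministic schedules. Both statements
follow from one integral test for step sizes of polynomially limited growth. Momentum is needed:
with such step sizes, plain SGD cannot go below $a=1/2$.
\end{abstract}

\section{Introduction}

Someone who watches a stochastic algorithm run makes two decisions from what is observed: when to
stop, and when to lower the step size. Stopping time convergence rates \cite{feng,li} account for
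the first decision, but they fix the step sizes before the run. This work shows that the second
decision changes the optimal rate, and computes by how much.

\subsection{The Feedback Perspective}

Let $g_k$ be a stochastic gradient of a smooth convex function $f$ at $x_k$. We study Stochastic
Gradient Descent with Momentum (SGDM) in the form
\begin{equation}\label{eq:sgdm}
x_{k+1}=x_k+\frac{m_k}{1+m_{k+1}}(x_k-x_{k-1})-\frac{\gamma_k}{1+m_{k+1}}\,g_k,\qquad x_1=x_0=0 .
\end{equation}
Here $m_k\ge0$ is a deterministic \emph{momentum window} and $\gamma_k\ge0$ is the (effective)
\emph{step size}. Plain SGD is the case $m_k=0$. The method of Feng, Jiang, Wang and Ying
\cite{feng}, with learning rate $\eta_k$, is the case $m_k=k$, $\gamma_k=2\sqrt{\eta_k/k}$.

A \emph{rule} chooses $\gamma_k$ as a measurable function of $g_1,\dots,g_{k-1}$ and an independent
random seed. We say that it has \emph{order} $q\ge0$ if, along every path,
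\[
k^{(1-q)/2}\gamma_k\ \text{ is nonincreasing.}
\]
A larger $q$ allows more rules. Order $0$ means that $\eta_k$ is nonincreasing, which is the
hypothesis of \cite[Lemma 2]{feng}. Order $1$ means that $\gamma_k$ is nonincreasing, as when the
step size is reduced on plateaus.

Fix a smoothness constant $L$, a noise level $\sigma$ and an initial distance $R$, all positive
(Assumptions \ref{as:f} and \ref{as:g} below), and fix $\beta\in(0,1)$. A method \emph{attains} a
nondecreasing profile $h:\mathbb N_+\to(0,\infty)$ if there is a constant $C$ such that, on every
instance in every dimension,
\begin{equation}\label{eq:attain}
\Pr\Big(f(x_k)-f^*\le C\,\frac{h(k)}{\sqrt k}\ \text{ for all }k\ge1\Big)\ge1-\beta .
\end{equation}
By \cite[Lemma 3]{feng}, this is equivalent to
$\Pr(f(x_\tau)-f^*\le Ch(\tau)/\sqrt\tau)\ge1-\beta$ for every finite stopping time $\tau$.

\subsection{State-of-the-Art Results and Limitations}

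Proposition 1 of \cite{feng} attains $h(k)=\log^a(ek)$ for every $a>1/2$, with $m_k=k$ and a
deterministic rule of order $0$. Li, Chen and Wang \cite{li} later proved that, for
$h(k)=o(\sqrt k)$, plain SGD with a deterministic schedule can attain $h$ if and only if
\begin{equation}\label{eq:li}
\sum_{k\ge1}\frac1{k\,h(k)^2}<\infty .
\end{equation}
These results suggest that $1/2$ is the final exponent and that momentum contributes nothing to it.
However, the lower bound in \cite{li} covers neither momentum nor feedback, and that paper ends by
asking whether its frontier survives adaptive or randomized step sizes.

\begin{quote}
\textbf{(Q)} \emph{Is the exponent $1/2$ a barrier for SGDM when the step size responds to the run?
If it is not, where does the barrier lie?}
\end{quote}

\subsection{Our results}

We answer \textbf{(Q)} exactly for rules of each order. Table \ref{tab} gives a comparison.

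\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:f} and \ref{as:g} define the problem class. Let $q\ge0$, let $h$ be positive
and nondecreasing, and consider the condition
\begin{equation}\label{eq:test}
\sum_{k\ge1}\frac1{k\,h(k)^{2+2q}}<\infty .
\end{equation}
\begin{itemize}
\item[(a)] If $m_k=O(k)$ and some rule of order $q$ attains $h$, then \eqref{eq:test} holds. The
proof uses only instances on $\R^3$ with additive i.i.d.\ Gaussian noise.
\item[(b)] Suppose that \eqref{eq:test} holds. Take $m_k=k/s$, where $s=1$ if $q<1$ and
$s=2^{(1+q)/2}$ if $q\ge1$. Then the rule \eqref{eq:rule} has order $q$ and satisfies
\eqref{eq:attain} with $C=C_0\sqrt{\log(7/\beta)}$, where $C_0$ depends only on $L,\sigma,R,q,h$.
The rule uses $L,\sigma,\beta,q,h$, but not $R$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor}
Consider the recursion of \cite{feng}, that is, $m_k=k$, and let $h(k)=\log^a(ek)$ with $a\ge0$.
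Some rule with nonincreasing $\eta_k$ attains $h$ if and only if $a>1/2$. Some rule with
nonincreasing $\gamma_k$ attains $h$ if and only if $a>1/4$.
\end{corollary}

The first claim is the case $q=0$. For the second, use part (a) with $q=1$, and part (b) with some
$q<1$ such that $a(2+2q)>1$. The next result shows that the long momentum window is essential.

\begin{proposition}\label{prop}
Suppose that \eqref{eq:sgdm} attains $h$ on the same problem class.
\begin{itemize}
\item[(a)] If $m_k=O(k^{b})$ for some $b<1$ and the rule has any finite order, then
$\liminf_n h(n)/\log^{1/2}n>0$.
\item[(b)] If $m_k=0$, then $\liminf_n h(n)/\log^{1/4}n>0$ for every rule, with no restriction on
its growth.
\end{itemize}
Part (a) uses instances on $\R^2$. Part (b) uses dimension $O(n^{1/3})$ and independent Gaussian
noise whose covariance changes with time.
\end{proposition}

\begin{table}[t]
\centering
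\caption{Exponents $a$ for which the stopping time rate $\log^a\tau/\sqrt\tau$ can be attained.}
\label{tab}
\begin{tabular}{|c|c|c|c|}
\hline
 & Window & Step sizes & Attainable\\ \hline
\cite{feng} & $m_k=k$ & deterministic & if $a>1/2$\\ \hline
\cite{li} & $m_k=0$ & deterministic & iff $a>1/2$\\ \hline
Corollary \ref{cor} & $m_k=k$ & rules with nonincreasing $\eta_k$ & iff $a>1/2$\\ \hline
Corollary \ref{cor} & $m_k=k$ & rules with nonincreasing $\gamma_k$ & iff $a>1/4$\\ \hline
Theorem \ref{thm:main} & $m_k=k/s$ & rules of order $q$ & iff $a>1/(2+2q)$\\ \hline
Proposition \ref{prop}(a) & $m_k=O(k^b)$, $b<1$ & rules of finite order & only if $a\ge1/2$\\ \hline
Proposition \ref{prop}(b) & $m_k=0$ & all rules & only if $a\ge1/4$\\ \hline
\end{tabular}
\end{table}

\begin{remark}
The lower bounds concern the iterates of \eqref{eq:sgdm}, with $\gamma_k$ chosen before $g_k$ is
seen. They do not cover methods that restart or project; see Section \ref{sec:existing}.
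\end{remark}

\subsection{Highlight of Contributions}

To our knowledge, Theorem \ref{thm:main} is the first exact integral test for stopping time rates
under data-dependent step sizes. Together with Proposition \ref{prop}(b), it also separates SGDM from
SGD when all rules are allowed: a suitable momentum window attains any given $a>0$, whereas SGD
attains no $a<1/4$.

Here is the intuition for the power $2+2q$. A slope of size $t^{-1/2}$ becomes visible at time $t$,
but over a unit distance it violates \eqref{eq:attain} only at time $h^2t$. In between, a rule of
order $q$ can travel about $\gamma_t\sqrt t\,h^{1+q}$ along it. While it sees no slope, the rule may
therefore idle at $\gamma_t\approx t^{-1/2}h^{-(1+q)}$, and no lower. Condition \eqref{eq:test} says
that these idle steps are square summable. The lower bound makes this rigorous through the
transience of three-dimensional Brownian motion. For the upper bound, the main obstacle is that
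noise can hide a slope at each of infinitely many time scales. We avoid paying an iterated logarithm
for this by showing that few scales carry a \emph{long} slope.

\textbf{Paper Organization.} Section \ref{sec:main} contains the proofs. Section \ref{sec:existing}
explains what earlier results give, and Section \ref{sec:prior} reviews related work. Two
probabilistic lemmas are proved in the appendix.

\section{Main Results}\label{sec:main}

We write $\Delta_k=f(x_k)-f^*$ and $\theta_k=\nabla f(x_k)-g_k$. The $\sigma$-algebra $\F_k$ is
generated by the seed and $g_1,\dots,g_k$.

\begin{assumption}\label{as:f}
The function $f:\R^d\to\R$ is convex, its gradient is $L$-Lipschitz, and it has a minimizer $x^*$
with $\|x^*\|\le R$ and value $f^*$.
\end{assumption}

\begin{assumption}\label{as:g}
For all $k\ge1$, $\E[\theta_k\mid\F_{k-1}]=0$ and
$\E[\exp(\|\theta_k\|^2/\sigma^2)\mid\F_{k-1}]\le e$.
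\end{assumption}

Put $v_k=m_k(x_k-x_{k-1})$ and $z_k=x_k+v_k$. Then \eqref{eq:sgdm} takes the moving average form
\cite{sebbouh}
\[
z_{k+1}=z_k-\gamma_kg_k,\qquad x_{k+1}=\frac{m_{k+1}x_k+z_{k+1}}{1+m_{k+1}} .
\]
Hence, for $k<l$, there is a convex combination $\bar z_{k,l}$ of $z_{k+1},\dots,z_l$ such that
\begin{equation}\label{eq:avg}
x_l=\pi_{k,l}\,x_k+(1-\pi_{k,l})\,\bar z_{k,l},\qquad \pi_{k,l}=\prod_{k<i\le l}\frac{m_i}{1+m_i}.
\end{equation}

The lower bounds use the Huber function $\phi_\mu$, which equals $L\|x\|^2/2$ for $\|x\|\le\mu/L$
and $\mu\|x\|-\mu^2/(2L)$ otherwise. It is convex and $L$-smooth, and
\[
\phi_\mu(x)\ge\mu\|x\|-\frac{\mu^2}{2L},\qquad \|\nabla\phi_\mu\|\le\mu,\qquad
\|\nabla\phi_\mu-\nabla\phi_{\mu'}\|\le|\mu-\mu'| .
\]
They also use the variance $\nu^2=\sigma^2/10$. Noise $N(0,\nu^2I)$ on at most five coordinates
satisfies Assumption \ref{as:g}, because $(4/5)^{-5/2}<e$. In each lower bound we absorb the constant
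of \eqref{eq:attain} into $h$, and we call the event in \eqref{eq:attain} $G$. The letters $c,C$
denote positive constants that may change from line to line. They never depend on time indices or
on the instance.

\subsection{A Transience Argument}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Let $d=3$, let the $\theta_k$ be i.i.d.\ $N(0,\nu^2I)$, and put $\epsilon=(1-\beta)/8$. Since
$m_k=O(k)$, we have $1-\pi_{k,2k}\ge c$ for all $k$. Fix a large $t$ for which
$\hat h:=h(t^2)\le t^{1/4}$, and put $\mu=\epsilon\nu/\sqrt t$ and $D=R+\|z_t\|$.

Draw $y$ uniformly from the ball of radius $R$. Let $\Pr_t$ be the joint law of $y$ and the run on
$f=\phi_\mu(\cdot-y)$. Let $\Pr_0$ be the joint law of $y$ and an independent run on $f=0$.
Restricted to $y$, the seed and $g_1,\dots,g_{2t}$, these laws have Kullback--Leibler divergence at
most $2t\mu^2/(2\nu^2)=\epsilon^2$. By Pinsker's inequality, their total variation distance is at
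most $\epsilon$. Moreover $\Pr_t(G)\ge1-\beta$, and on $G$,
\begin{equation}\label{eq:near}
\|x_k-y\|\le\frac{h(k)}{\mu\sqrt k}+\frac{\mu}{2L}\le C\hat h\sqrt{t/k}+\frac C{\sqrt t}
\qquad(k\le t^2).
\end{equation}

\emph{Step 1: $z_t$ is not too far from the origin.} By \eqref{eq:near}, on $G$ both $\|x_t\|$ and
$\|x_{2t}\|$ are at most $r:=C\hat h$. Under $\Pr_0$,
\[
x_{2t}=X+\sum_{t\le i<2t}(1-\pi_{i,2t})\gamma_i\theta_i,\qquad
X:=\pi_{t,2t}x_t+(1-\pi_{t,2t})z_t .
\]
Each summand is conditionally rotation invariant, and $1/\|x\|$ is superharmonic on $\R^3$. Thus
$\E_0[1/\|x_{2t}\|\mid\F_{t-1}]\le1/\|X\|$, and so
$\Pr_0(\|x_{2t}\|\le r,\ \|X\|>r/\epsilon)\le\epsilon$. It follows that
\begin{equation}\label{eq:D}
D\le C_1\hat h
\end{equation}
on $G$, outside an event of $\Pr_t$-probability at most $2\epsilon$.

\emph{Step 2: $z_t$ is not close to $y$.} If $\|z_t\|\ge2R$, then $\|z_t-y\|\ge D/3$. Otherwise
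$D\le3R$, and $\Pr_0(\|z_t-y\|<\epsilon R)\le\epsilon^3$ by independence. Hence
\begin{equation}\label{eq:far}
\|z_t-y\|\ge\epsilon D/3
\end{equation}
outside an event of $\Pr_t$-probability at most $2\epsilon$.

\emph{Step 3: a random deadline.} On the event \eqref{eq:D}, define the $\F_{t-1}$-measurable
quantities $\chi=C_2\hat h/D$ and $n=\lceil\chi^2t\rceil$, where $C_2\ge C_1$. Then $\chi\ge1$, and
$2n\le t^2$ for large $t$. On $G$, \eqref{eq:avg} and \eqref{eq:near} give
\[
\|\bar z_{n,2n}-y\|\le C\big(\|x_n-y\|+\|x_{2n}-y\|\big)\le \frac{CD}{C_2}+\frac C{\sqrt t}
\le\frac{\epsilon D}6,
\]
if first $C_2$ and then $t$ are large enough. Together with \eqref{eq:far}, this forces
$\max_{t\le k\le2n}\|z_k-z_t\|\ge\epsilon D/6$.

On the other hand, a rule of order $q$ has $\gamma_k\le\gamma_t(k/t)^{(q-1)/2}$ for $k\ge t$, so
\[
\mu\sum_{t\le k<2n}\gamma_k\le C\gamma_t\sqrt t\,\chi^{1+q},\qquad
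\sum_{t\le k<2n}\gamma_k^2\le C\gamma_t^2\,t\,\chi^{2+2q}.
\]
The first sum bounds the drift of $z$, and the second controls its martingale part. By Doob's
inequality, conditionally on $y$ and $\F_{t-1}$, we get
$\max_{t\le k\le2n}\|z_k-z_t\|\le C\gamma_t\sqrt t\,\chi^{1+q}$ outside an event of probability at
most $\epsilon$. Comparing the two bounds, the $\F_{t-1}$-measurable event
\[
E_t=\Big\{D\le C_1\hat h,\quad\gamma_t^2\ge\frac{c\,D^{4+2q}}{t\,\hat h^{2+2q}}\Big\}
\]
has $\Pr_t(E_t)\ge1-\beta-5\epsilon=3\epsilon$. Therefore $\Pr_0(E_t)\ge2\epsilon$.

\emph{Step 4: summation.} On $E_t$ we have $R\le D\le C_1t^{1/4}$, and therefore
$\min\{\gamma_t^2,1\}D^{-5/2}\ge c/(t\hat h^{2+2q})$. By Lemma \ref{lem:green}, the
$\Pr_0$-expectations of the left side are summable over $t$. The indices with $h(t^2)>t^{1/4}$
contribute at most $\sum_t t^{-3/2}$ to the series $\sum_t1/(t\,h(t^2)^{2+2q})$, so this series
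converges. Since $h$ is nondecreasing and $\sum_{t^2\le k<(t+1)^2}1/k\le3/t$, we obtain
\eqref{eq:test}.
\end{proof}

\subsection{A Plateau Rule}

Let $S<\infty$ be the sum in \eqref{eq:test}. Monotonicity gives $h(k)^{2+2q}\ge\log(ek)/(2S)$. We
replace $h(k)$ by $\min\{(2S)^{1/(2+2q)}h(k),\log(ek)\}$. This preserves \eqref{eq:test} and lets us
assume that
\[
\log^{2\alpha}(ek)\le h(k)\le\log(ek),\qquad\text{where }\alpha=\frac1{4+4q}.
\]
Put $A=\log(7/\beta)$ and divide $f$ and all $g_k$ by $\sigma\sqrt A$. In the new units,
$\sigma^2=1/A\le1$, and we may take for $L$ the original $L/\sigma$. In this subsection and the next
we work in these units, and \emph{constants do not depend on $\beta$}. Returning to the original
units divides the step sizes by $\sigma\sqrt A$ and multiplies the error by $\sigma\sqrt A$.

Let $\delta=(1-q)/2$ if $q<1$ and $\delta=1/s$ if $q\ge1$. Define a threshold, a floor and a cap by
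\[
K=\frac{800\cdot8^q}{\delta},\qquad\underline\rho_k=\frac{c_0}{h(k)^{1+q}},\qquad
\bar\rho_k=\frac{c_0}{\log^\alpha(ek)},\qquad\text{where }c_0=\frac{\delta}{12sL}.
\]
Epoch $j\ge0$ is the set $I_j=\{2^j,\dots,2^{j+1}-1\}$. We call it \emph{quiet} if
\[
M_j:=\sum_{k\in I_j}\frac{\|v_k\|^2}k\le K\rho_{2^j}^2 .
\]
Epoch $0$ is quiet because $v_1=0$. The rule is $\gamma_k=\rho_k/\sqrt k$, where $\rho_1=c_0$ and,
for $k\in I_j$,
\begin{equation}\label{eq:rule}
\rho_{k+1}=\begin{cases}
\max\{\underline\rho_{k+1},\ \rho_k(1+1/k)^{-1/4}\}&\text{if $j=0$ or epoch $j-1$ is quiet},\\
\min\{\bar\rho_{k+1},\ \rho_k(1+1/k)^{q/2}\}&\text{otherwise}.
\end{cases}
\end{equation}
We record three pathwise properties, writing $\lambda_k=m_k\gamma_k=\sqrt k\rho_k/s$.

\begin{itemize}
\item \textbf{(P1)} We have $\underline\rho_k\le\rho_k\le\bar\rho_k$ and
$(1+1/k)^{-1/4}\le\rho_{k+1}/\rho_k\le(1+1/k)^{q/2}$. This follows by induction, since the floor
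and the cap are nonincreasing, the floor lies below the cap, and
$\bar\rho_{k+1}\ge(1+1/k)^{-1/4}\bar\rho_k$. In particular, the rule has order $q$.

\item \textbf{(P2)} By (P1), $\lambda_k/k^{1/4}$ is nondecreasing. Hence
$\sum_{i\le k}\gamma_i\le C\lambda_k$ and $\sum_{i\le k}\sqrt{\lambda_i}/i\le C\sqrt{\lambda_k}$.
Also $(1+1/k)^{(1+q)/2}\le1+(1-\delta)s/k$, by concavity if $q<1$ and by convexity if $q\ge1$. With
the choice of $c_0$, this gives
\[
\lambda_{k+1}\le\lambda_k+(1-\delta)\gamma_k,\qquad2L\gamma_k\le\frac\delta2,\qquad
\sum_k\frac{2L\gamma_k}{m_k}\le\frac12 .
\]

\item \textbf{(P3)} There is a constant $V_0$ such that, for all $k$,
\[
\sum_{i\le k}\gamma_i^2\le V_0+\frac{\delta}{200}\sum_{i\le k}\frac{\|v_i\|^2}i .
\]
Indeed, let $r_j=\rho_{2^j}^2$ and $j\ge1$. If epoch $j-1$ is quiet, then
$r_{j+1}\le2^{-1/2}r_j+\underline\rho_{2^j}^2$. If it is not, then
$r_{j+1}\le4^qr_{j-1}\le4^qM_{j-1}/K$. Summing gives
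\[
\sum_{j\le J}r_j\le4\Big(2c_0^2+\sum_j\underline\rho_{2^j}^2+\frac{4^q}K\sum_{j\le J-2}M_j\Big).
\]
The series $\sum_j\underline\rho_{2^j}^2$ converges by \eqref{eq:test}, and
$\sum_{i\in I_j}\gamma_i^2\le2^qr_j$ by (P1).
\end{itemize}

We use a Lyapunov function with comparator $y$, and an energy:
\[
\ene_k^y=\frac12\|z_k-y\|^2+\lambda_k\Delta_{k-1},\qquad
H_k=\Delta_{k-1}+\frac{\|v_k\|^2}{2\lambda_k}.
\]
Both are $\F_{k-1}$-measurable. For $y=x^*$, the first is essentially the Lyapunov function of
\cite{feng}.

\begin{lemma}\label{lem:lyap}
Under the rule \eqref{eq:rule}, for all $k\ge1$ and $y\in\R^d$,
\begin{align}
\ene^y_{k+1}+\tfrac\delta2\gamma_k\Delta_k&\le\ene^y_k+\gamma_k(f(y)-f^*)
 +\gamma_k\ip{\theta_k}{z_k-y}+\gamma_k^2\|\theta_k\|^2,\label{eq:E}\\
\lambda_{k+1}H_{k+1}+\tfrac{\|v_{k+1}\|^2}{k+1}&\le\lambda_kH_k+\gamma_k\Delta_k
 +\gamma_k\ip{\theta_k}{v_k}+\gamma_k^2\|\theta_k\|^2,\label{eq:G}\\
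\big(1-\tfrac{2L\gamma_k}{m_k}\big)\lambda_kH_{k+1}&\le\lambda_kH_k
 +\gamma_k\ip{\theta_k}{v_k}+\gamma_k^2\|\theta_k\|^2,\label{eq:H}\\
H_k-H_{k+1}&\le C\,\frac{\|v_k\|^2+\|v_{k+1}\|^2}{k\lambda_k}-\frac{\ip{\theta_k}{v_k}}{m_k}.
 \label{eq:rev}
\end{align}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:lyap}]
Convexity and smoothness give $\frac12\|g_k\|^2\le2L\Delta_k+\|\theta_k\|^2$ and
\[
0\le e_k:=\gamma_k\ip{\nabla f(x_k)}{v_k}-\lambda_k(\Delta_k-\Delta_{k-1})
\le\frac{L\gamma_k}{2m_k}\|v_k\|^2 .
\]
Expand $\frac12\|z_k-\gamma_kg_k-y\|^2$, and use $e_k\ge0$ and
$\ip{\nabla f(x_k)}{x_k-y}\ge f(x_k)-f(y)$. This bounds
$\frac12\|z_{k+1}-y\|^2+(\lambda_k+\gamma_k-2L\gamma_k^2)\Delta_k$ by the right side of
\eqref{eq:E}. Now (P2) gives \eqref{eq:E}.

Next, \eqref{eq:sgdm} says that $(1+1/m_{k+1})v_{k+1}=v_k-\gamma_kg_k$. Taking squared norms,
\[
X_k:=\frac12\Big(1+\frac s{k+1}\Big)^2\|v_{k+1}\|^2+\lambda_k\Delta_k
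=\lambda_kH_k-e_k+\gamma_k\ip{\theta_k}{v_k}+\frac{\gamma_k^2}2\|g_k\|^2 .
\]
Thus $X_k-2L\gamma_k^2\Delta_k$ is at most the right side of \eqref{eq:H}. This yields \eqref{eq:G}
because $\lambda_k-2L\gamma_k^2\ge\lambda_{k+1}-\gamma_k$, and it yields \eqref{eq:H} because
$\lambda_{k+1}\ge\lambda_k$. Finally, $\lambda_{k+1}\le(1+s/k)\lambda_k$ implies
$X_k/\lambda_k\le H_{k+1}+C\|v_{k+1}\|^2/(k\lambda_k)$. Combining this with the upper bound on $e_k$
gives \eqref{eq:rev}.
\end{proof}

\subsection{An Almost Super-martingale Analysis with Feedback}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
\emph{Step 1: the movement pays for the noise.} Let
\[
Y_k=\ene_k^{x^*}+\frac\delta4\Big(\lambda_kH_k+\sum_{i<k}\gamma_i\Delta_i
+\sum_{i\le k}\frac{\|v_i\|^2}i\Big).
\]
By \eqref{eq:E} and \eqref{eq:G}, $Y$ satisfies the recursion of Lemma \ref{lem:conc} with $d_k=0$,
$a_k=2\gamma_k$ and $w_k=\frac12(z_k-x^*+\frac\delta4v_k)$. Put $B=4Y_1+48V_0\le C$, and stop $Y$ at
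the first index at which it exceeds $B$. Before that index, (P3) gives
$\sum a_k^2\le V:=4V_0+0.08B$. Apply Lemma \ref{lem:conc} with $u=A$. With probability at least
$1-e^{-A}$, the stopped process never exceeds $2Y_1+6V\le B$, so it is never stopped. On this event,
for all $k$,
\begin{equation}\label{eq:global}
Y_k\le B,\qquad\lambda_k\Delta_k\le B,\qquad\sum_i\gamma_i\Delta_i\le C .
\end{equation}
Note that $Y_k\le B$ implies $\|v_k\|\le C$ and $\|x_k-x^*\|\le C$.

\emph{Step 2: two bounds from the start of each epoch.} From now on $t=2^j$. Let $y_j$ be the
projection of $x_t$ onto $\{f\le f^*+t^{-1/2}\}$, and define the $\F_{t-1}$-measurable variables
\[
\kappa_j=1+\sqrt t\,H_t,\qquad\ell_j=\|x_t-y_j\| .
\]
They measure the height and the length of the descent that lies ahead. We apply Lemma
\ref{lem:conc} twice, from time $t$ and with $u=A+2\log(j+2)$. Note that
$\sigma^2(2+4u)\le C\log(j+2)$ and $\bar\rho_t\le C(j+2)^{-\alpha}$.

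First, let $\Pi_k=\prod_{i<k}(1-2L\gamma_i/m_i)\in[1/2,1]$. By \eqref{eq:H}, the lemma applies to
$\Pi_kH_k$ with $d_k=0$, $a_k=\gamma_k\sqrt{2\Pi_k/\lambda_k}$, $w_k=v_k\sqrt{\Pi_k/(2\lambda_k)}$
and $V=C\bar\rho_t/\sqrt t$. It gives
\begin{equation}\label{eq:energy}
\Delta_k\le H_{k+1}\le C\kappa_j/\sqrt t\qquad(k\ge t).
\end{equation}

Second, let $n_j=\max\{n:n\le t\log^2(en)\}$, so that $n_j\le C(j+2)^2t$. By \eqref{eq:E}, the lemma
applies to $\ene^{y_j}$ stopped at $n_j+1$, with $d_k=\gamma_k/\sqrt t$, $a_k=\sqrt2\gamma_k$,
$w_k=(z_k-y_j)/\sqrt2$ and $V=C\bar\rho_t^2\log(j+2)$. The initial value is at most
$\ell_j^2+2\lambda_tH_t\le\ell_j^2+2\bar\rho_t\kappa_j$. With (P2), we obtain
\begin{equation}\label{eq:local}
\Delta_k\le\frac C{\sqrt t}+C\,\frac{\ell_j^2+\kappa_j(j+2)^{-\alpha}}{\lambda_k}
\qquad(t\le k\le n_j).
\end{equation}
Outside an event of probability at most $2e^{-A}$, both bounds hold for all $j$.

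\emph{Step 3: few epochs face a long descent.} We claim that \eqref{eq:global} and
\eqref{eq:energy} imply
\begin{equation}\label{eq:count}
\sum_j\ell_j^2/\kappa_j^2\le C_3
\end{equation}
for a constant $C_3$. Let $T_j$ be the first $k\ge t$ with $\Delta_k\le t^{-1/2}$. It is finite by
\eqref{eq:global}. By \eqref{eq:energy},
$\|x_{k+1}-x_k\|^2\le C\kappa_jt^{-1/2}\lambda_k/k^2$ for $k\ge t$. Expanding the square below and
using (P2), we get
\[
\ell_j^2\le\|x_{T_j}-x_t\|^2
\le\frac{C\kappa_j}{\sqrt t}\Big(\sum_{t\le k<T_j}\frac{\sqrt{\lambda_k}}k\Big)^2
\le\frac{C\kappa_j}{\sqrt t}\sum_{t\le k<T_j}\gamma_k
\le C\kappa_j\sum_{t\le k<T_j}\gamma_k\Delta_k .
\]
For $t\le k<T_j$ we have $1<2^{j/2}\Delta_k\le C\kappa_j$. Exchanging the order of summation,
\[
\sum_j\frac{\ell_j^2}{\kappa_j^2}
\le C\sum_k\gamma_k\Delta_k\sum_{j:\,2^{j/2}\Delta_k>1}\frac1{2^{j/2}\Delta_k}
\le C\sum_k\gamma_k\Delta_k ,
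\]
which proves \eqref{eq:count}.

\emph{Step 4: a union bound with predictable weights.} Let $Z_j$ be the maximum of
\[
t^{-1/2}\Big|\sum_{t\le i<k}\ind\{Y_i\le B\}\ip{\theta_i}{w_i}\Big|
\]
over $k\in I_j$ and over the two sequences $w_i=(t/m_i)v_i$ and
$w_i=(\gamma_i/\gamma_t)(x_i-x^*)$. Both have norm at most $C$ when $Y_i\le B$. So \eqref{eq:mgf}
and Ville's inequality give $\Pr(Z_j^2>C\sigma^2u\mid\F_{t-1})\le4e^{-u}$ for $u>0$. Put
\[
p_j=\frac{\ell_j^2}{C_3\kappa_j^2}+\frac1{(j+2)^2},
\]
and take $u=A+\log(2/p_j)$ on the $\F_{t-1}$-measurable event $\{p_0+\dots+p_j\le2\}$. The resulting
failure probabilities sum to at most $4e^{-A}$. By \eqref{eq:count}, all these events occur when
\eqref{eq:global} and \eqref{eq:energy} hold. Hence, with probability at least
$1-7e^{-A}=1-\beta$, we have \eqref{eq:global}--\eqref{eq:count} and
\begin{equation}\label{eq:Z}
Z_j^2\le C\big(1+\log(2/p_j)\big)\qquad\text{for all }j .
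\end{equation}
The rest of the proof is deterministic and takes place on this event.

\emph{Step 5: a quiet epoch hides only short descents.} Let epoch $j$ be quiet. We first show that
\begin{equation}\label{eq:quiet}
\kappa_j\le C(1+Z_j).
\end{equation}
For $j\le1$ this follows from \eqref{eq:global}, so let $j\ge2$. Quietness gives
$\sum_{k\in I_j}\|v_k\|^2\le Ct\rho_t^2$ and $\sum_{k\in I_j}\|v_k\|\le Ct\rho_t$. Choose $k_1$ in
the first quarter of $I_j$ and $k_2$ in the last quarter, with
$\|v_{k_1}\|,\|v_{k_2}\|\le C\rho_t$. Since $\gamma_kg_k=v_k-(1+1/m_{k+1})v_{k+1}$,
\[
\gamma_k\ip{g_k}{x_k-x^*}=\ip{v_k}{x_k-x^*}-\ip{v_{k+1}}{x_{k+1}-x^*}
+\frac{\|v_{k+1}\|^2-\ip{v_{k+1}}{x_k-x^*}}{m_{k+1}} .
\]
The sum of these terms over $k_1\le k<k_2$ is at most $C\rho_t$. By convexity,
$\Delta_k\le\ip{g_k+\theta_k}{x_k-x^*}$. Therefore
\[
\sum_{k_1\le k<k_2}\gamma_kH_{k+1}
\le\sum_{k_1\le k<k_2}\Big(\gamma_k\Delta_k+\frac{\|v_{k+1}\|^2}{2m_k}\Big)\le C\rho_t(1+Z_j).
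\]
The weights $\gamma_k$ here sum to at least $c\rho_t\sqrt t$, so some $k_*\in I_j$ has
$H_{k_*}\le C(1+Z_j)/\sqrt t$. Summing \eqref{eq:rev} over $t\le k<k_*$ gives
$H_t-H_{k_*}\le C\rho_t^2/\lambda_t+Z_j/\sqrt t$. As $\rho_t^2/\lambda_t\le C/\sqrt t$, this proves
\eqref{eq:quiet}.

By \eqref{eq:Z} and \eqref{eq:quiet}, $p_j\le Ce^{-c\kappa_j^2}$. This bounds each of the two terms
of $p_j$, and so
\begin{equation}\label{eq:short}
\ell_j^2+\kappa_j(j+2)^{-\alpha}\le C\kappa_j^{-q}\qquad\text{for every quiet epoch }j.
\end{equation}

\emph{Step 6: the rate.} The case $k=1$ follows from smoothness. Let $k\in I_J$ with $J\ge1$, and
let $j$ be the last quiet epoch with $j<J$. Write $t=2^j$, $\chi=\sqrt{k/t}$ and $h=h(k)$. At all
indices $i$ with $4t\le i<k$, the rule uses the second line of \eqref{eq:rule}. The floor and the cap
are nonincreasing, so
\[
\rho_k\ge\min\{\bar\rho_k,\ \underline\rho_k(\chi/2)^q\}\ge\frac ch\min\{1,(\chi/h)^q\}.
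\]
(If $k<4t$, then $\chi<2$ and the first inequality follows from (P1).)

If $\chi\ge h$, then \eqref{eq:global} gives $\sqrt k\Delta_k\le sB/\rho_k\le Ch$. If $\chi<h$, then
$k\le n_j$, and \eqref{eq:energy}, \eqref{eq:local} and \eqref{eq:short} give
\[
\sqrt k\,\Delta_k\le C\min\Big\{\kappa_j\chi,\ \ \chi+h\Big(\frac h{\kappa_j\chi}\Big)^q\Big\}.
\]
The first entry is at most $h$ when $\kappa_j\chi\le h$. Otherwise the second is at most $2h$.
\end{proof}

\subsection{The Role of Momentum}

\begin{proof}[Proof of Proposition \ref{prop}]
Fix a large $n$ and put $\hat h=h(n)\ge h(1)$. We may assume $\hat h\le\sqrt{\log n}$. In both
parts the objective is a sum of functions of separate coordinates. One coordinate $x^{(0)}$ is
noiseless and contributes $\phi_{\mu_*}(x^{(0)}-R)$, where $\mu_*=4\hat h/(R\sqrt n)$. If
$\mu_*\sum_{k<n}\gamma_k\le R/2$, then $|x^{(0)}_n|\le R/2$, and so
$\Delta_n\ge\mu_*R/2-\mu_*^2/(2L)>\hat h/\sqrt n$. Thus
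\begin{equation}\label{eq:need}
\sum_{k<n}\gamma_k\ge\frac{R^2\sqrt n}{8\hat h}\qquad\text{on }G .
\end{equation}
The other coordinates will bound the same sum from above.

\emph{Part (a).} Choose $p\ge2$ with $1-1/p>b$. Add one coordinate with noise $N(0,\nu^2)$ and
objective $\psi(x)=Lp^{-2}|x|^p$ on $[-1,1]$, extended by its tangent lines. In this part,
$x_k,z_k,\theta_k$ refer to that coordinate. Let $t_0=n^{1/(2+2q)}$, and let $t\in[t_0,n/2]$ be a
power of two. Define $r\in(0,1)$ by $\psi(r)=\hat h/\sqrt t$, and let $\mu=\psi'(r)$, so that
$r\mu=p\hat h/\sqrt t$. On $G$ we have $|x_k|\le r$ and $|\psi'(x_k)|\le\mu$ for $t\le k\le2t$.

Place $\lfloor t/w\rfloor$ disjoint blocks in $[t,2t)$, each of length
\[
w=3\Big\lceil\frac{\nu^2\log t}{48p\mu^2}\Big\rceil=t^{1-1/p+o(1)}.
\]
Call a block \emph{biased} if all partial sums of $\theta_i-2\mu$ within it are at most
$2\nu\sqrt w$ in absolute value. If the $\theta_i$ had mean $2\mu$, this would have probability at
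least $3/4$, by Kolmogorov's inequality. By Cauchy--Schwarz applied to the likelihood ratio, its
true probability is at least $\frac9{16}e^{-4w\mu^2/\nu^2}\ge ct^{-1/(4p)}$. The blocks are
independent. By Chebyshev's inequality, with probability $1-o(1)$ every such $t$ has at least
$t^{1/(2p)}$ biased blocks. Also $\gamma_1\le n^{1/8}$ with probability $1-o(1)$. Fix an outcome in
$G$ with both properties. We claim that
\begin{equation}\label{eq:ceiling}
\gamma_{2t}\le\frac{C\hat h}{\sqrt t\log n}.
\end{equation}

This is clear if $\gamma_{2t}<1/t$. Otherwise, the nonincreasing sequence $k^{(1-q)/2}\gamma_k$
halves only $O(\log n)$ times before $2t$, where $q$ is the order of the rule. So there is a biased
block $[k_0,k_0+w)$ in which it does not halve. In this block $\gamma_k$ is within a constant factor
of $\gamma_{k_0}$, and its total variation is at most $C\gamma_{k_0}$. Summation by parts gives, for
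$k_0\le k<l\le k_0+w$,
\[
z_l-z_k\ge\sum_{k\le i<l}\gamma_i\big(\mu+(\theta_i-2\mu)\big)
\ge\gamma_{k_0}\big(c\mu(l-k)-C\sqrt w\big).
\]
Since $\mu\sqrt w\to\infty$, it follows that
$\bar z_{k_0+2w/3,\,k_0+w}-\bar z_{k_0,\,k_0+w/3}\ge c\gamma_{k_0}\mu w$. On the other hand,
$\max_{k\le2t}m_k=o(w)$, so the corresponding products $\pi$ are at most $1/2$. By \eqref{eq:avg},
both averages then have absolute value at most $4r$. Hence
$\gamma_{2t}\le C\gamma_{k_0}\le Cr\mu/(\mu^2w)$, which is \eqref{eq:ceiling}.

We have $\gamma_k\le C\gamma_{2t}$ on $[2t,4t]$, and
$\sum_{k\le4t_0}\gamma_k\le C\gamma_1t_0^{(1+q)/2}\le Cn^{3/8}$. Therefore
$\sum_{k<n}\gamma_k\le C\hat h\sqrt n/\log n$, and \eqref{eq:need} gives $\hat h^2\ge c\log n$.

\emph{Part (b).} By monotonicity of $h$, it suffices to treat $n=N^3+1$. Let $w=N^2$. Add $N$ groups
of coordinates $x^{(j)}\in\R^5$, with objective $\sum_{j=1}^N\phi_{\mu_j}(x^{(j)})$. During round
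$j$, which consists of the times $(j-1)w<k\le jw$, the noise is $N(0,\nu^2I)$ in group $j$ and zero
elsewhere. After round $N$ there is no noise. The slopes are drawn independently before the run:
\[
\mu_j=\mu_+:=\nu\sqrt{\frac{\log N}{10w}}\ \text{ with probability }N^{-1/2},\qquad
\mu_j=\mu_-:=\frac\nu{\sqrt w}\ \text{ otherwise}.
\]
Averaging \eqref{eq:attain} over the slopes gives $\Pr(G)\ge1-\beta$.

Let $U_j=\hat h/\sqrt{jw}$, let $\xi_j=x^{(j)}_{jw+1}$, and let $S_j$ be the sum of the step sizes
in round $j$. Say that round $j$ \emph{succeeds} if $\|\xi_j\|\le2U_j/\mu_j$. Let $G_j$ be the event
that rounds $1,\dots,j$ succeed. Since $\mu_+^2/(2L)\le U_N$ for large $N$, we have
$G\subseteq G_N$.

Condition on the seed, the earlier rounds and $\mu_1,\dots,\mu_{j-1}$. Group $j$ is still at the
origin, so this information is independent of $\mu_j$. Let $Q_\mu$ be the conditional law of round
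$j$ when its slope is $\mu\in\{0,\mu_-,\mu_+\}$. Integrating the Gaussian likelihood ratios one step
at a time gives, for $i\in\{2,4\}$,
\begin{equation}\label{eq:lr}
\E_{Q_{\mu'}}\Big(\frac{dQ_\mu}{dQ_{\mu'}}\Big)^i
\le\exp\Big(\frac{i(i-1)w(\mu-\mu')^2}{2\nu^2}\Big).
\end{equation}
Let $F_\pm=\{\|\xi_j\|\le2U_j/\mu_\pm\}$ and $r_j=Q_0(F_+^c)$. By \eqref{eq:lr} and
Cauchy--Schwarz, $Q_{\mu_+}(F_+^c)\ge N^{-1/10}r_j^2$. So round $j$ fails with conditional
probability at least $N^{-3/5}r_j^2$. The first failure occurs at most once, so the numbers
$b_j=\E[\ind_{G_{j-1}}r_j^2]\in[0,1]$ satisfy
\begin{equation}\label{eq:bj}
\sum_jb_j\le N^{3/5},\qquad\text{and hence}\qquad\sum_j\frac{b_j}{\sqrt j}\le CN^{3/10}.
\end{equation}

We have $S_j^2\le w\sum\gamma_k^2$, with the sum taken over round $j$. Lemma \ref{lem:green}
therefore gives $\E_{Q_0}[S_j^2\ind_{F_\pm}]\le CwU_j^2/\mu_\pm^2$. By \eqref{eq:lr} and H\"older's
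inequality,
\[
\E_{Q_{\mu_+}}[S_j\ind_{F_+}]\le\frac{CwU_jN^{1/20}}{\sqrt{\log N}},\quad
\E_{Q_{\mu_-}}[S_j\ind_{F_+}]\le\frac{CwU_j}{\sqrt{\log N}},\quad
\E_{Q_{\mu_-}}[S_j\ind_{F_-\setminus F_+}]\le CwU_j\,r_j^{1/4}.
\]
Average over $\mu_j$, and use $r^{1/4}\le(\log N)^{-1/2}+(\log N)^{7/2}r^2$. With \eqref{eq:bj},
this yields
\[
\E\Big[\ind_G\sum_{k<n}\gamma_k\Big]\le\sum_j\E[\ind_{G_j}S_j]
\le C\hat h\sqrt w\sum_{j\le N}\frac{(\log N)^{-1/2}+(\log N)^{7/2}b_j}{\sqrt j}
\le C\hat h\sqrt{\frac n{\log n}} .
\]
By \eqref{eq:need}, the left side is at least $c\sqrt n/\hat h$. So $\hat h^2\ge c\sqrt{\log n}$.
\end{proof}

\section{Stopping time rates obtainable from existing results}\label{sec:existing}

The analysis in \cite{feng} needs deterministic, square summable steps, and it bounds $\Delta_k$ by
a multiple of $1/(k\gamma_k)$. To prove a profile $h$ in this way, one needs
$\gamma_k\ge c/(\sqrt k\,h(k))$, which leads back to \eqref{eq:li}. The rule \eqref{eq:rule} departs
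from this argument in two places. Its cap $\bar\rho_k/\sqrt k$ is not square summable, and
summability comes instead from (P3). At its floor, the bound $1/(k\gamma_k)$ is too weak when $q>0$,
and the rate comes instead from the last quiet epoch.

Outside the recursion \eqref{eq:sgdm}, a standard doubling argument does better. When the horizon
$T$ and the confidence level $\beta'$ are known, averaged SGD has error
$O(LR^2/T+\sigma R\sqrt{\log(e/\beta')/T})$ with probability at least $1-\beta'$ \cite{liu}. Restart
it from $x_0$ with $T=2^j$ and $\beta'=\beta/(j+2)^2$, and always report the output of the last
completed run. A union bound gives the stopping time rate $\sqrt{\log\log\tau/\tau}$ for this stored
point. Our lower bounds are therefore not oracle complexity bounds. Like \eqref{eq:li}, they
describe what one uninterrupted trajectory can guarantee at the points where it takes its gradients.

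\section{Prior Arts}\label{sec:prior}

The closest works are \cite{feng} and \cite{li}. We take the stopping time formulation, the
recursion and the function $\ene_k^{x^*}$ from \cite{feng}. The conflict between making progress and
wandering in flat directions drives the lower bound of \cite{li}, and it drives ours as well. The
change of measure, the random deadline and the use of transience are what we add to handle feedback.
Proposition \ref{prop}(a) is an analogue, for momentum and feedback, of the step size ceiling proved
by a block argument in \cite[Lemma 4.6]{li}.

Peng, Tang and Jia \cite{peng} separate adaptively tuned clipped SGD from a running average method
under heavy-tailed noise. Their gap is polynomial, and their rates are stated up to logarithms.
Kornowski and Shamir \cite{kornowski} show that fixed schedules lose a power of the logarithm on
nonsmooth problems. Under strong convexity, time-uniform rates of order $\log\log k/k$ are proved in
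\cite{chen,pham}. Aolaritei and Jordan \cite{aolaritei} allow predictable step sizes and obtain
anytime-valid certificates for a weighted average of the optimality gaps.

Lowering the step size when a statistic signals stagnation goes back at least to Kesten
\cite{kesten}. Later diagnostics appear in \cite{cheetoulis,cheeli,pesme}. Our quietness test is in
the spirit of the distance-based diagnostic of Pesme, Dieuleveut and Flammarion \cite{pesme}.

\section{Conclusion}

For momentum windows $m_k=O(k)$ and predictable step sizes of order $q$, the attainable stopping
time profiles are exactly those satisfying \eqref{eq:test}. The exponent $1/2$ of \cite{feng} is
thus sharp under the monotonicity assumed there, and it becomes $1/4$ for nonincreasing step sizes.

We leave three questions open. Does the window $m_k=k$ suffice in Theorem \ref{thm:main}(b) when
$q\ge1$? Does the test change in dimensions one and two, where transience fails? Which exponent in
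$[1/4,1/2]$ is optimal for plain SGD over all rules?

\appendix
\section{Auxiliary lemmas}

Under Assumption \ref{as:g}, for $\F_{k-1}$-measurable $w\in\R^d$ and $r\in[0,\sigma^{-2}]$,
\begin{equation}\label{eq:mgf}
\E[e^{r\|\theta_k\|^2}\mid\F_{k-1}]\le e^{r\sigma^2},\qquad
\E[e^{\ip{\theta_k}w}\mid\F_{k-1}]\le e^{\sigma^2\|w\|^2}.
\end{equation}
These bounds are standard. The first is Jensen's inequality. The second follows from the first,
using $e^x\le x+e^{x^2}$ if $\sigma\|w\|\le1$, and
$2\ip{\theta_k}w\le\sigma^2\|w\|^2+\|\theta_k\|^2/\sigma^2$ otherwise.

The next lemma is a variant of \cite[Lemma 1]{feng} with predictable coefficients. The decreasing
weights in its proof follow Liu et al.\ \cite{liu}.

\begin{lemma}\label{lem:conc}
Let Assumption \ref{as:g} hold. For $k\ge t$, let $Y_k,a_k,d_k\ge0$ and $w_k\in\R^d$ be
$\F_{k-1}$-measurable. Suppose that $\|w_k\|^2\le Y_k$, that $\sum_{k\ge t}a_k^2\le V$ for a
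constant $V>0$, and that
\[
Y_{k+1}\le Y_k+d_k+a_k\ip{\theta_k}{w_k}+a_k^2\|\theta_k\|^2 .
\]
Then, for each $u>0$, with probability at least $1-e^{-u}$,
\[
Y_k\le2Y_t+2\sum_{t\le i<k}d_i+\sigma^2V(2+4u)\qquad\text{for all }k\ge t .
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:conc}]
Let $\omega_k=1/(2\sigma^2(V+\sum_{t\le i<k}a_i^2))$. Then $\omega_{k+1}$ is $\F_{k-1}$-measurable,
$2\omega_{k+1}a_k^2\le\sigma^{-2}$, and $\omega_{k+1}+2\sigma^2a_k^2\omega_{k+1}^2\le\omega_k$. By
Cauchy--Schwarz and \eqref{eq:mgf},
\[
\E[e^{\omega_{k+1}Y_{k+1}}\mid\F_{k-1}]
\le\exp\big(\omega_kY_k+\omega_{k+1}(d_k+\sigma^2a_k^2)\big).
\]
So $\exp(\omega_kY_k-\omega_tY_t-\sum_{t\le i<k}\omega_{i+1}(d_i+\sigma^2a_i^2))$ is a nonnegative
supermartingale that starts at $1$. By Ville's inequality, it stays below $e^u$ with probability at
least $1-e^{-u}$. The claim follows because $\omega_t/2\le\omega_k\le\omega_t=1/(2\sigma^2V)$.
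\end{proof}

The last lemma expresses the transience of Brownian motion in two classical ways.

\begin{lemma}\label{lem:green}
Let the $\theta_k$ be $N(0,\nu^2I_d)$ and independent of $\F_{k-1}$. Let $\gamma_k\ge0$ be
$\F_{k-1}$-measurable, and let $z_k=\sum_{i<k}\gamma_i\theta_i$. There is a constant $C$, depending
only on $\nu$ and $R$, such that
\begin{align*}
\E\sum_{k\ge1}\min\{\gamma_k^2,1\}(R+\|z_k\|)^{-5/2}&\le C&&\text{if }d=3,\\
\E\Big[\ind\{\|z_k\|\le r\}\sum_{i<k}\gamma_i^2\Big]&\le Cr^2&&\text{if $d=5$, for all $k$ and $r>0$}.
\end{align*}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:green}]
Let $W$ be a standard Brownian motion in $\R^d$. For $d=3$, the function
$\Psi(z)=(1+\|z\|^2)^{-1/4}$ has Laplacian
\[
-\tfrac14(6+\|z\|^2)(1+\|z\|^2)^{-9/4}\le-\tfrac14(1+\|z\|^2)^{-5/4}.
\]
Apply Dynkin's formula, and keep only the times $u\le\nu^2$ at which $\|W_u\|\le1$. This gives
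\[
\Psi(z)-\E\Psi(z+W_{\nu^2\gamma^2})\ge c\min\{\gamma^2,1\}(R+\|z\|)^{-5/2}.
\]
Use this conditionally with $(z,\gamma)=(z_k,\gamma_k)$ and sum over $k$. The first bound follows
since $0\le\Psi\le1$.

For $d=5$, we may realize $z_k$ as $W_T$ with $T=\nu^2\sum_{i<k}\gamma_i^2$, by using successive
increments of $W$. If $\|z_k\|\le r$, then $T$ is at most $\Lambda=\sup\{u:\|W_u\|\le r\}$. From a
point $x$, the ball of radius $r$ is hit with probability at most $(r/\|x\|)^3$. Hence
$\Pr(\Lambda>u)\le r^3\,\E\|W_u\|^{-3}\le Cr^3u^{-3/2}$, and so $\E\Lambda\le Cr^2$.
\end{proof}

\end{document}
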